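# A sharp threshold for the quantum query complexity of counting density peaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density peak clustering forms a cluster around each sufficiently dense point that has no denser point within a distance $\delta_c$, with ties broken by a fixed order. Sousa and Magano asked whether it admits a quantum speedup without assumptions on the dataset. For counting the clusters with the Heaviside kernel of radius $d_c$, we show that the answer is yes exactly when $\delta_c>2d_c$. In that case the worst-case complexity over $N$-point metrics is $\widetilde\Theta(N^{3/2})$ distance queries, against $\Theta(N^2)$ classically. When $\delta_c\le 2d_c$, and for the Gaussian kernel at any fixed ratio $\delta_c/d_c$, the quantum complexity is $\Theta(N^2)$. In these latter cases we also determine, up to subpolynomial factors, the complexity on datasets with at most $K\ge2$ clusters. It is $N^{7/4}K^{1/4}$ in general. It is $N\sqrt K+N^{3/4}K^{1/4}/\epsilon$ if the clusters survive every density perturbation of size $\epsilon$, for $\epsilon$ between $1/N$ and a small constant.

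## I. Introduction

Clustering algorithms look for groups in unlabeled data, and much of their cost lies in comparing pairs of elements. Aïmeur, Brassard and Gambs [1] showed that quantum search can reduce the number of such comparisons for several standard methods.

Density peak clustering (DPC) [2] assigns to each point a density, using a kernel $\chi$ of scale $d_c$. A point is a *root* if its density is at least $\rho_c$ and no denser point lies within distance $\delta_c$. Each root generates one cluster. The direct implementation reads all $\Theta(N^2)$ distances.

Magano, Buffoni and Omar [3] gave a quantum algorithm for deciding whether two points share a cluster. Sousa and Magano [4] added quantum density estimation and treated four problems, including the following.

**Cluster counting.** Given oracle access to the distances in a dataset of $N$ points, output the number of clusters that DPC produces.

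For $K\le N/2$ clusters, their algorithm makes $\widetilde{\mathcal O}(N/\epsilon+N\sqrt K)$ queries, where $\epsilon$ is a density error that the dataset tolerates. Some datasets require $\epsilon=\mathcal O(1/N)$, and then the speedup disappears. They left open whether DPC has a subquadratic quantum algorithm that works on every dataset.

We settle this question for cluster counting. Call the parameters *separated* if $\chi(\delta_c/2d_c)=0$, and *overlapping* otherwise. The Heaviside kernel is separated exactly when $\delta_c>2d_c$, and the Gaussian kernel is always overlapping. Table I summarizes our bounds.

| | Exact counting | $\epsilon$-stable counting |
|---|---|---|
| Previous upper bound [4] | $N^2$ | $N/\epsilon+N\sqrt K$ |
| Separated (Theorems 9, 11) | $N^{3/2}$ | $\sqrt N/\epsilon$ |
| Overlapping (Theorems 10, 14) | $N^{7/4}K^{1/4}$ | $N^{3/4}K^{1/4}/\epsilon+N\sqrt K$ |

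*Table I. Quantum query complexity on datasets with at most $K\ge2$ clusters, for $\epsilon$ between $1/N$ and a small constant. The second row is tight up to logarithms, and the third up to logarithms and a factor $(N/K)^{o(1)}$. The second row assumes $\rho_c=\Omega(1)$, except that exact counting with the Heaviside kernel allows any $\rho_c$. The lower bounds hold for a suitable $\rho_c=\Theta(1)$. Stability and tie-breaking are defined in Section III.*

In the separated regime the speedup is unconditional: it needs only the triangle inequality, whatever the number of clusters. In the overlapping regime, taking $K=N$ gives a lower bound of $\Omega(N^2)$, which also applies to full clustering. In that regime the term $N\sqrt K$ of Ref. [4] is optimal. The term $N/\epsilon$ can be lowered by a factor $(N/K)^{1/4}$, and essentially no further.

Two lines of work are closest to ours. The first concerns the maximum degree of a graph, whose quantum query complexity is $\Theta(N^{3/2})$ [5, 6]. With the Heaviside kernel, this is the problem of finding the single highest peak. We show that, in the separated regime, finding all the peaks costs only logarithmic factors more.

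The second concerns formulas with shared inputs. Childs, Kimmel and Kothari [7] evaluate any formula in disjunctive normal form (DNF) with $n$ variables and $n$ terms using $\mathcal O(n^{3/4})$ queries, and prove a lower bound of $\Omega(n^{0.555})$. Bun, Kothari and Thaler [8] generalize the algorithm and conjecture that $3/4$ is the right exponent. Our algorithm for few clusters follows their strategy of preprocessing the shared inputs, but it must handle noisy values and unknown thresholds.

Our lower bound needs a DNF of complexity $n^{3/4-o(1)}$. We give a self-contained construction from the pseudo-expectations of Grigoriev, Schoenebeck and Tulsiani [9–11]. Gilani and Zhou [12] treat related planted problems with compressed oracles.

Sections II and III fix the model and the definitions, and Section IV lists the known results that we use. Section V develops the primitives, and Section VI assembles the algorithms. Section VII proves the lower bounds, and Section VIII concludes. The claims are proved in the appendices.

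## II. Computational model

We use the black-box model of Refs. [1, 4]. The points are labeled $1,\dots,N$, and a metric $d$ on them is available through the unitary
$$|b\rangle|u\rangle|v\rangle\mapsto|b\oplus d(u,v)\rangle|u\rangle|v\rangle .$$
We count applications of this unitary and make no claims about gate complexity. Algorithms must succeed with probability at least $2/3$.

The notation $\widetilde{\mathcal O}$ hides powers of $\log N$. A probability is *negligible* if it is at most $N^{-c}$, where the constant $c$ can be made as large as needed at a logarithmic cost. Every subroutine is amplified to negligible failure probability and is stopped after polynomially many queries. Failures therefore do not affect the expected costs or second moments below, and we usually leave them implicit.

## III. Density peak clustering

Rescale the distances so that $d_c=1$. The density of a point $v$ is
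$$\rho(v)=\frac1N\sum_{u=1}^N\chi\big(d(u,v)\big).$$
We assume that $\chi:[0,\infty)\to[0,1]$ is non-increasing and left-continuous, tends to $0$, and is positive somewhere on $(0,\infty)$. This includes the Gaussian kernel $e^{-x^2}$ and the Heaviside kernel $\mathbf 1\{x\le1\}$. The kernel and $\delta_c>0$ are fixed, and hidden constants may depend on them.

DPC can be run with any function $f$ in place of $\rho$:

- A point $u$ is *higher* than $v$ if $f(u)>f(v)$, or if the values are equal and $u$ has the smaller label.
- Distinct points are *neighbors*, written $u\sim v$, if $d(u,v)<\delta_c$.
- A point $v$ with no higher neighbor is a *root* of $f$ if $f(v)\ge\rho_c$, and an *outlier* otherwise.
- Every other point follows its nearest higher point, with ties again going to the smaller label.

A cluster consists of the points whose paths end at the same root.

These are the rules of Ref. [4] with two conventions. The highest point counts as infinitely separated, as in Ref. [3]. Ties are broken by a fixed order, as in Ref. [13], so that a flat peak gives one cluster. Theorem 9 relies on this tie-breaking.

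*Exact counting* asks for the number of roots of $\rho$. A dataset is *$\epsilon$-stable* if DPC gives the same clusters for every $f$ with $\|f-\rho\|_\infty\le\epsilon$. This is the worst-case form of the condition in Ref. [4] that $\epsilon$ lie below the critical error. In *$\epsilon$-stable counting*, the dataset is promised to be $\epsilon$-stable for a given $\epsilon\in[1/N,1]$.

## IV. Preliminaries on quantum algorithms

### A. Search and estimation

**Theorem 1** (Quantum search [14, 15]). *Consider $n\le N$ items, of which an unknown number $j$ are marked. With negligible failure probability, one can:*

1. *find a marked item, or report that none exists, with $\widetilde{\mathcal O}(\sqrt{n/(j+1)})$ queries;*
2. *list $\min\{j,k\}$ marked items with $\widetilde{\mathcal O}(\sqrt{nk})$ queries, for any given $k\ge 1$;*
3. *minimize a function on the items with $\widetilde{\mathcal O}(\sqrt n)$ evaluations.*

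**Theorem 2** (Density estimation [4]). *The density of a given point can be estimated within error $\sigma$, with negligible failure probability, using $\widetilde{\mathcal O}(1/\sigma)$ distance queries.*

### B. Lower bounds

Write $Q$ for bounded-error quantum query complexity.

**Theorem 3** (Composition [16–18]). *Let $F$ and $G$ be partial Boolean functions, and let $F\circ G$ apply $F$ to copies of $G$ on disjoint inputs. Then $Q(F\circ G)=\Omega(Q(F)Q(G))$.*

**Theorem 4** (Hamming weights [19, 20]). *For $0\le k<k'\le n$, distinguishing $n$-bit strings of weight $k$ from those of weight $k'$ requires $\Omega\big(\sqrt{k'(n-k)}/(k'-k)\big)$ quantum queries.*

**Theorem 5** (Degree bound [21]). *Suppose that a real polynomial $P$ maps $\{0,1\}^m$ into $[0,1]$, and that $P(z)\ge P(0)+0.3$ for every $z$ of weight one. Then $\deg P=\Omega(\sqrt m)$.*

For classical algorithms we use block sensitivity [22]. If some input has $k$ disjoint blocks of bits, each of which changes the answer when flipped, then a randomized algorithm needs $\Omega(k)$ queries.

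## V. Quantum primitives for cluster counting

### A. Scanning

A *test* is a quantum procedure that makes a random number $T\ge1$ of queries and then accepts or rejects. Its *weight* is $\mathbb E[T^2]$. A test that compares a noisy density with a threshold may accept with any probability, so we need a search routine that tolerates this. The following is a variant of variable-time search [23, 24]. As in Ref. [25], it pays only for the items up to the one returned.

**Claim 6.** *Suppose that the items $\ell,\dots,N$ have tests with unknown weights $\omega_\ell,\dots,\omega_N$. There is an algorithm, called a scan, that returns $\pi\in\{\ell,\dots,N+1\}$ with the following properties.*

1. *An item that accepts with probability $p$ is returned with probability $\widetilde{\mathcal O}(p)$.*
2. *Except with negligible probability, every item before $\pi$ accepts with probability less than $1/2$.*
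3. *Except with negligible probability, the scan makes $\widetilde{\mathcal O}\big((\sum_{u\le\pi}\omega_u)^{1/2}\big)$ queries.*

The proof is in Appendix A.

### B. Searching for a higher neighbor

Our algorithms evaluate a function $f$ in one of two modes. We write $D$ for the cost of one evaluation.

- In *exact mode*, $f=\rho$, $\sigma=0$ and $D=N$. All comparisons between densities include the tie-breaking rule.
- In *approximate mode*, $f$ is $\rho$ plus a known function. Each evaluation is a fresh estimate with error at most $\sigma=\epsilon/8$, and $D=\widetilde{\mathcal O}(1/\epsilon)$.

A search for a higher neighbor of $v$ reveals that the neighbors it passes over have low density. Searches from higher points can then skip them.

A *probe* of $v$ implements this idea. It evaluates $f(v)$, and we call the result $\tau$ its *level*. It then scans the points $1,\dots,N$ and obtains $\pi$. The triple $(v,\tau,\pi)$ may be stored as a *record*, which *covers* the points $u\sim v$ with $u<\pi$.

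Probes and records are ordered by level. Equal levels are ordered by independent random tags, long enough that collisions are negligible. The test that the probe applies to a point $u$ is:

1. Reject if $u\not\sim v$.
2. Use quantum search to look, among the records that precede the probe, for one that covers $u$. Reject if one is found.
3. Evaluate $f(u)$, and accept if the result exceeds $\tau+2\sigma$.

Claim 6 gives two guarantees:
$$f(u)\le\tau+3\sigma\quad\text{for all } u\sim v \text{ with } u<\pi, \tag{1}$$
$$\pi\sim v\ \text{ and }\ f(\pi)>\tau+\sigma\ge f(v)\quad\text{if }\pi\le N. \tag{2}$$
Equation (1) follows by induction over the records. A neighbor with $f(u)>\tau+3\sigma$ is covered by no preceding record, so its test almost surely accepts. Equation (2) holds because any other point accepts with negligible probability.

Suppose that at most $r$ records precede the probe, and that $j_u$ of them cover $u$. By Theorem 1 and Claim 6, the scan costs $\widetilde{\mathcal O}(\sqrt W)$, where
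$$W=N+\sum_{u\sim v,\ u\le\pi}\Big(\frac{r}{j_u+1}+D^2\,\mathbf 1\{j_u=0\}\Big). \tag{3}$$
A *batch* is a set of probes whose levels are evaluated first, and whose scans then run in increasing order, each storing its record.

**Claim 7.** *Let $1\le r\le N$.*

*(a) Any batch of at most $r+1$ probes satisfies $\sum W=\widetilde{\mathcal O}(N(r+D^2))$. Its scans therefore cost $\widetilde{\mathcal O}(r\sqrt N+D\sqrt{rN})$ in total.*

*(b) Run a batch on $r$ independent uniformly random points, and then probe one more. The last probe satisfies $\mathbb E[W]=\widetilde{\mathcal O}(N+ND^2/r)$, where the expectation includes the randomness of the batch.*

### C. Identifying roots

As Ref. [4] observes, repeated estimates of a density can disagree about which points are roots. We handle this by choosing the roots greedily and then showing that a single perturbation of $f$ explains all the choices.

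Call $v$ a *near-root* if $f(v)\ge\rho_c-2\sigma$ and $f(u)\le f(v)+4\sigma$ for all $u\sim v$. Given a set $I$ of points already chosen, the *root test* for $v$ is:

1. Reject if quantum search finds a neighbor of $v$ in $I$.
2. Probe $v$ without storing a record. Accept if $\tau\ge\rho_c-\sigma$ and $\pi=N+1$.

By Eq. (1), the test accepts only near-roots with no neighbor in $I$. By Eq. (2), it accepts every root with no neighbor in $I$. Both statements hold except with negligible probability.

**Claim 8.** *Let $I$ be a set of near-roots, no two of which are neighbors. Suppose that every root of $f$ is in $I$ or has a neighbor in $I$. Then $I$ is the set of roots of $f+5\sigma\mathbf 1_I$.*

Claims 7 and 8 are proved in Appendix B.

## VI. Quantum speedup for cluster counting

### A. Separated parameters

In the separated regime, no point contributes to the density of two different roots. Candidates with high density are therefore few, while low densities are cheap to compute exactly. The two effects balance at every scale.

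**Theorem 9.** *Suppose that $\chi(\delta_c/2)=0$.*

*(a) If the nonzero values of $\chi$ are at least a constant $\chi_0>0$, then for every dataset and every $\rho_c$, the roots of $\rho$ can be listed with $\widetilde{\mathcal O}(N^{3/2})$ queries.*

*(b) Without that condition on $\chi$, and for $0<\rho_c\le1$, exact counting takes $\widetilde{\mathcal O}(N^{3/2}/\rho_c)$ queries and $\epsilon$-stable counting takes $\widetilde{\mathcal O}(\sqrt N/(\rho_c\epsilon))$ queries.*

*Proof.* Let $\mathcal B(v)=\{u:\chi(d(u,v))>0\}$, which contains $v$. Its points are at distance less than $\delta_c/2$ from $v$, so any two of them are neighbors.

Put the points in a uniformly random order $s_1,\dots,s_N$. Let $p(v)$ be the first index with $s_{p(v)}\in\mathcal B(v)$, and call each set $\{v:p(v)=p\}$ a *cell*. This is the random partition of Ref. [26]. A cell is contained in $\mathcal B(s_p)$, so only its highest point can be a root.

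As in Ref. [27], the index $p(v)$ also bounds the size of $\mathcal B(v)$. We have $\mathrm P[p(v)>k]\le e^{-k|\mathcal B(v)|/N}$. Hence, for a constant $c$ and except with negligible probability,
$$p(v)\,|\mathcal B(v)|\le cN\log N\quad\text{for all }v. \tag{4}$$

(a) Compute every $p(v)$ by minimum finding, at a total cost of $\widetilde{\mathcal O}(N^{3/2})$. For each power of two $r\le N$, process together the at most $r$ cells with $r\le p<2r$.

By Eq. (4), their points satisfy $|\mathcal B(v)|\le k:=cN\log N/r$. We can compute the density of such a point exactly by listing $\mathcal B(v)$, at cost
$$D=\widetilde{\mathcal O}(\sqrt{Nk})=\widetilde{\mathcal O}(N/\sqrt r).$$
Find the highest point of each cell. The cell sizes sum to at most $N$, so by the Cauchy–Schwarz inequality this costs $\widetilde{\mathcal O}(D\sqrt{rN})=\widetilde{\mathcal O}(N^{3/2})$.

Now probe these candidates as a batch in exact mode, starting with no records. Step 3 of a probe must compare an arbitrary point $u$ with a candidate $v$. To do so, list up to $\lfloor k/\chi_0\rfloor+1$ points of $\mathcal B(u)$. If that many exist, then $N\rho(u)>k\ge N\rho(v)$. Otherwise we learn $\rho(u)$ exactly.

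A comparison thus costs $\widetilde{\mathcal O}(D)$, and Eq. (3) applies with this $D$. By Claim 7(a), the batch costs $\widetilde{\mathcal O}(N^{3/2})$. A candidate is a root exactly when its density is at least $\rho_c$ and its probe returns $N+1$. There are only $\mathcal O(\log N)$ values of $r$.

(b) A point with $\rho(v)\ge\rho_c$ has $|\mathcal B(v)|\ge\rho_cN$. By Eq. (4), it lies in $\mathcal B(s_p)$ for some $p\le c\log N/\rho_c$. For exact counting, find the highest point of each of these sets and probe it. This costs $\widetilde{\mathcal O}(N^{3/2})$ per set.

For stable counting, scan $\mathcal B(s_p)$ with step 3 of the probe test at a chosen level $\tau$. This either finds a density above $\tau+\sigma$, or certifies that all densities in the set are at most $\tau+3\sigma$. Binary search over multiples of $\sigma$ gives a level $\tau$ at which a point $y_p$ is found, while none is found at level $\tau+\sigma$. Then
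$$\rho(y_p)>\max_{u\in\mathcal B(s_p)}\rho(u)-3\sigma .$$

Let $Y$ be the set of these points, and put $f=\rho+3\sigma\mathbf 1_Y$. A point outside $Y$ is either below $\rho_c$ or has a higher neighbor in $Y$, so $Y$ contains all roots of $f$. Apply the root test to the points of $Y$ in turn, using no records and adding the accepted points to $I$.

By Claim 8, $I$ is the set of roots of a function within $8\sigma=\epsilon$ of $\rho$. By stability, $|I|$ is the number of clusters. Each of the $\widetilde{\mathcal O}(1/\rho_c)$ scans costs $\widetilde{\mathcal O}(\sqrt N/\epsilon)$. ∎

### B. Arbitrary parameters

Without separation there is no short list of candidates. We instead prepare records on a random sample, which makes the root test cheap on average.

**Theorem 10.** *For any kernel and thresholds, consider datasets with at most $K$ clusters, where $1\le K\le N$. Exact counting takes $\widetilde{\mathcal O}(N^{7/4}K^{1/4})$ queries, and $\epsilon$-stable counting takes $\widetilde{\mathcal O}(N\sqrt K+N^{3/4}K^{1/4}/\epsilon)$ queries.*

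*Proof.* Run a batch on $r=\lceil\sqrt{NK}\rceil$ independent uniformly random points. Starting with $I=\emptyset$, scan the dataset with the root test. Whenever the scan returns a point, add it to $I$ and resume from the next label.

By Claim 6, the final set $I$ satisfies the hypotheses of Claim 8. Hence $|I|$ is the number of clusters in either mode, and there are at most $K+1$ scans.

Fix the records. Whatever the current set $I$, the weight of the root test for $v$ is at most
$$\bar\omega_v=\widetilde{\mathcal O}\big(N+D^2+\mathbb E[W\mid v,\text{records}]\big).$$
By Claim 7(b), $\mathbb E\sum_v\bar\omega_v=\widetilde{\mathcal O}(N^2+N^2D^2/r)$. The scans pay for disjoint intervals, so together they cost $\widetilde{\mathcal O}\big((K\sum_v\bar\omega_v)^{1/2}\big)$. Including the batch, the expected cost is
$$\widetilde{\mathcal O}\Big(r\sqrt N+D\sqrt{rN}+N\sqrt K+ND\sqrt{K/r}\Big)=\widetilde{\mathcal O}\big(N\sqrt K+N^{3/4}K^{1/4}D\big).$$
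Stopping at ten times this bound gives a worst-case guarantee. Substituting $D=N$ or $D=\widetilde{\mathcal O}(1/\epsilon)$ completes the proof. ∎

If $K$ is unknown, one can double a guess whenever $|I|$ exceeds it. The same bounds then hold in expectation.

## VII. Limits to the speedup

Both hard datasets below contain $b=\Theta(N)$ *background points*, which serve to set the densities of the others. Each background point is either *linked* or not to each of the remaining points. A link adds $\Delta/N$ to the density, for a constant $\Delta>0$.

For $1/N\le\epsilon\le\epsilon_0:=\Delta/100$, put
$$y_0=\lceil b/2\rceil,\qquad g=\lceil4\epsilon N/\Delta\rceil\le N/20 .$$
A *variable point* has its links specified by a hidden $b$-bit string. It is *high* if it has $y_0+g$ links, and *low* if it has $y_0-g$. By Theorem 4, telling the two apart costs $\Omega(1/\epsilon)$ queries. Each distance will depend on at most one hidden bit, so a distance query can be simulated with $\mathcal O(1)$ bit queries.

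### A. Separated parameters

The following adapts the reduction for maximum degree [5, 6].

**Theorem 11.** *Suppose that $\chi(\delta_c/2)=0$ and $1/N\le\epsilon\le\epsilon_0$. For a suitable $\rho_c=\Theta(1)$, $\epsilon$-stable counting requires $\Omega(\sqrt N/\epsilon)$ quantum queries. Exact counting requires $\Omega(N^{3/2})$ quantum queries and $\Omega(N^2)$ classical queries.*

*Proof.* Choose $a>0$ with $\Delta:=\chi(a)>0=\chi(3a/2)$. Then $a<\delta_c/2$. Take $\lfloor N/10\rfloor$ variable points, one remote point at distance $\delta_c$ from all others, and background points for the rest. Linked pairs are at distance $a$, and all remaining pairs are at distance $3a/2$. This is a metric.

A point with $y$ links has density $(\chi(0)+y\Delta)/N$. Set $\rho_c=(\chi(0)+y_0\Delta)/N$. Background points have at most $N/10\le y_0-g$ links. So after any perturbation of size $\epsilon$, only the high variable points reach $\rho_c$, and all of them do.

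If some variable point is high, all points but the remote one form a single cluster. Otherwise there is no cluster. The dataset is therefore stable, and Theorems 3 and 4 give $\Omega(\sqrt N/\epsilon)$.

For exact counting, take $\epsilon=1/N$, so that $g=\mathcal O(1)$. When all variable points are low, adding $2g$ links to any one of them changes the answer. There are $\Omega(N^2)$ disjoint blocks of this kind, which gives the classical bound. ∎

### B. Overlapping parameters

When $\chi(\delta_c/2)>0$, many potential roots can share the same background points. This lets a dataset evaluate a monotone DNF.

**Claim 12.** *Suppose that $\chi(\delta_c/2)>0$. There are constants $\Delta,\rho_c>0$ such that the following holds for $1/N\le\epsilon\le\Delta/100$. Consider a monotone DNF with at most $\Delta N/50$ variables and at most $\Delta N/50$ terms, together with an assignment. Represent true variables by low variable points and false variables by high ones.*

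*Then there is an $\epsilon$-stable dataset of $N$ points whose number of clusters is one plus the number of satisfied terms. Each distance depends on at most one bit, which is either a link or the membership of a variable in a term.*

We also need a hard formula. For a sufficiently large absolute constant $C$, let
$$L(x)=\exp\big(C\sqrt{\ln(3x)\ln\ln(3x)}\big)=x^{o(1)}.$$

**Claim 13.** *For every $n\ge1$ there is a monotone DNF with at most $n$ variables and at most $n$ terms for which distinguishing zero satisfied terms from exactly one requires $\Omega(n^{3/4}/L(n))$ quantum queries.*

The two claims are proved in Appendices C and D.

**Theorem 14.** *Suppose that $\chi(\delta_c/2)>0$, $2\le K\le N$ and $1/N\le\epsilon\le\epsilon_0$. For a suitable constant $\rho_c$, $\epsilon$-stable counting on datasets with at most $K$ clusters requires*
$$\Omega\Big(N\sqrt K+\frac{N^{3/4}K^{1/4}}{\epsilon\,L(N/K)}\Big)$$
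*quantum queries. In particular, exact counting requires $\Omega(N^{7/4}K^{1/4}/L(N/K))$ queries, and $\Omega(N^2)$ if the number of clusters is unrestricted.*

*Proof.* Let $n=\lfloor\Delta N/50\rfloor$ and $k=\min\{K-1,\lfloor n/2\rfloor\}=\Theta(K)$.

For the first term, take $n$ false variables and $n$ terms, and let the hidden input be the $n\times n$ membership matrix. A term is satisfied exactly when its row is empty. By Claim 12, counting clusters distinguishes $k-1$ empty rows from $k$. Theorems 3 and 4 give $\Omega(\sqrt{nk}\cdot\sqrt n)=\Omega(N\sqrt K)$.

For the second term, take $k$ copies of the formula of Claim 13 on disjoint variables, each of size $\lfloor n/k\rfloor$. Promise that each copy has at most one satisfied term, and let the hidden input be the links. There are at most $k+1\le K$ clusters.

Counting the clusters distinguishes $\lfloor k/2\rfloor$ satisfied copies from $\lfloor k/2\rfloor+1$. Theorems 3 and 4 then give
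$$\Omega\Big(k\cdot\frac{(n/k)^{3/4}}{L(n/k)}\cdot\frac1\epsilon\Big).$$
Either $n/k\le N/K$ or $n/k\le3$, so this is the stated bound. For exact counting, set $\epsilon=1/N$. The unrestricted case is $K=N$. ∎

Classically, exact counting needs $\Omega(N^2)$ queries in this regime even for $K=2$. To see this, take a single term containing all $n$ variables and repeat the block argument of Theorem 11.

## VIII. Conclusion

For the Heaviside kernel, the worst-case quantum query complexity of cluster counting drops from $\Theta(N^2)$ to $\widetilde\Theta(N^{3/2})$ as soon as $\delta_c$ exceeds $2d_c$. A user can check this condition without looking at the data. Below the threshold, and for the Gaussian kernel, no unconditional speedup exists, although a bound on the number of clusters restores one.

It remains open whether the factor $L(N/K)$ can be replaced by logarithms. Our hard datasets are general metrics, and those of Theorem 14 contain clusters of a single point. The lower bounds therefore leave room for faster algorithms on low-dimensional data and for heavy cluster counting. We have also not treated full clustering in the separated regime.

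## Appendix A: Proof of Claim 6

We first build a routine that takes an interval of items and an integer budget $B$. It makes $\widetilde{\mathcal O}(B)$ queries and outputs an item, *clear*, or *timeout*. Except with negligible probability:

- *clear* implies that every item in the interval accepts with probability less than $1/2$;
- *timeout* implies that the total weight of the interval exceeds $B^2$.

**The routine.** If the interval has more than $B^2$ items, output *timeout*. Otherwise let $J$ be the least integer with $3^J\ge5B$, and let $\Lambda=16J$. Pad the interval to $M=\Lambda B^2$ items with dummies that reject at once.

Defer all measurements in the tests. Let $A_0$ prepare the uniform superposition of items and run each test for one query. For $j\ge1$, let $A_j$ continue the tests up to query number $3^j$. Each stage records in a fresh qubit whether the test has rejected, and $\Pi_j$ projects onto the branches that have not.

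Define $U_0=A_0$ and
$$U_{j+1}=A_{j+1}\,U_j\big(2|0\rangle\langle0|-\mathrm{Id}\big)U_j^\dagger\,(\mathrm{Id}-2\Pi_j)\,U_j .$$
Then $U_j$ makes at most $(j+1)3^j$ queries. Let $\alpha_j=\|\Pi_jU_j|0\rangle\|$. The two reflections multiply the unrejected component by $3-4\alpha_j^2$, and rejected branches stay rejected. By induction,
$$\Pi_jU_j|0\rangle=\gamma_j\,\Pi_jA_j\cdots A_0|0\rangle,\qquad \gamma_j=\prod_{i<j}(3-4\alpha_i^2),\qquad|\gamma_j|\le3^j. \tag{5}$$

For each $j\le J$, prepare and measure $U_j|0\rangle$ a total of $\Theta(\Lambda\log N)$ times. If an accepting item is seen, output it. Otherwise, output *timeout* if, for some $j$, the fraction of tests still running exceeds $2/\Lambda$. In the remaining case, output *clear*.

**Its guarantees.** Suppose that the total weight is at most $B^2$. By Eq. (5) and Markov's inequality, the probability of seeing a test still running at stage $j$ is at most
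$$\frac{9^j}{M}\sum_u\mathrm P[T_u>3^j]\le\frac{B^2}{M}=\frac1\Lambda .$$
By a Chernoff bound, *timeout* has negligible probability.

If some $\alpha_j^2$ exceeds $4/\Lambda$, a Chernoff bound shows that *clear* has negligible probability. Otherwise,
$$\gamma_J\ge3^J\Big(1-\frac1{3J}\Big)^J\ge\frac23\,3^J .$$
Equation (5) then bounds the sum of all acceptance probabilities by $\alpha_J^2M/\gamma_J^2\le9B^2/9^J<1/2$.

Finally, consider an item that accepts with probability $p$. Any one measurement shows it accepting with probability at most $9^Jp/M=\mathcal O(p)$.

**The scan.** Start with $B=1$ and repeat the following.

1. Run the routine on $[\ell,N]$. If it outputs *clear*, return $N+1$.
2. Otherwise, use binary search to find $n$ such that the call on $[\ell,n-1]$ output *clear* and the call on $[\ell,n]$ did not. The empty interval counts as clear.
3. If the latter call output an item, return it. Otherwise set $\ell:=n$ and double $B$.

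The total weight is polynomially bounded, so we may stop after $\mathcal O(\log N)$ doublings. There are then $\mathcal O(\log^2N)$ calls, which gives property 1. Every item before $\pi$ lies in a cleared interval, which gives property 2.

If the final budget satisfies $B>1$, the last doubling followed a timeout on an interval ending at the current $\ell\le\pi$. Hence $\sum_{u\le\pi}\omega_u>B^2/4$. The total cost is $\widetilde{\mathcal O}(B)$, which gives property 3. ∎

## Appendix B: Proofs of Claims 7 and 8

*Proof of Claim 7.* (a) The first terms in Eq. (3) sum to at most $(r+1)N$. The terms with $u=\pi$ sum to at most $(r+1)(r+D^2)$.

Now fix $u$, and consider the probes with $u\sim v$ and $u<\pi$. Each adds a record covering $u$, so $j_u$ takes the successive values $0,1,2,\dots$ in these probes. Their terms sum to $D^2+\mathcal O(r\log(r+1))$. Summing over $u$ gives the bound on $\sum W$. The bound on the cost follows from the Cauchy–Schwarz inequality.

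(b) Consider a batch on $r+1$ independent random points. By symmetry and part (a), each probe has
$$\mathbb E[W]=\widetilde{\mathcal O}\big(N(r+D^2)/r\big).$$
A probe depends only on the records that precede it, and it has no influence on those records. Its value of $W$ therefore has the same distribution if it is withheld from the batch and run afterwards. ∎

*Proof of Claim 8.* In exact mode, near-roots are roots. Two roots are never neighbors, so $I$ contains all of them.

In approximate mode, let $f'=f+5\sigma\mathbf 1_I$. If $v\in I$ and $u\sim v$, then $u\notin I$ and
$$f'(u)\le f(v)+4\sigma<f'(v).$$
Also $f'(v)\ge\rho_c$. So the points of $I$ are roots of $f'$, and their neighbors are not.

For any remaining point, $f'$ agrees with $f$ on that point and on all its neighbors. By hypothesis it is not a root of $f$, so it is not a root of $f'$. ∎

## Appendix C: Proof of Claim 12

Since $\chi(\delta_c/2)>0$ and $\chi$ tends to zero, there is an $a\ge\delta_c/2$ with
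$$\Delta:=\chi(a)-\beta>0,\qquad\text{where }\beta:=\chi(a+\delta_c/2).$$
Set $\rho_c=\beta+\Delta/5$. By left-continuity, choose $0<\zeta\le\delta_c/4$ with $\chi(\delta_c-2\zeta)-\chi(\delta_c)\le\epsilon$.

**The dataset.** The *core* consists of the variable points, one point for each term, and a *hub* with label $1$. It has at most $\Delta N/20$ points. The other $b\ge19N/20$ points are background points. The hub is linked to all of them, and each term point is linked to a fixed set of $y_0$ of them. The distances are as follows.

| Pair | Distance |
|---|---|
| Hub and variable point | $\delta_c-2\zeta$ |
| Term point and one of its variables | $\delta_c-\zeta$ |
| Any other two core points | $\delta_c$ |
| Linked pair | $a$ |
| Any other pair containing a background point | $a+\delta_c/2$ |

**The triangle inequality.** A triangle within the core has all sides in $[\delta_c/2,\delta_c]$. A triangle with at least two background points has all sides in $[a,2a]$. In a triangle with exactly one background point, the core side lies in $[\delta_c/2,\delta_c]$. The other two sides differ by at most $\delta_c/2$ and sum to at least $2a\ge\delta_c$.

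**The densities.** A core point with $y$ links has density $\rho_0+y\Delta/N+e$. Here $\rho_0\ge b\beta/N$ is common to all core points, and $0\le e\le\epsilon$ by the choice of $\zeta$.

Since $y\ge y_0-g\ge2N/5$, core densities are at least $\beta+0.35\Delta$. Background densities are at most $\beta+\Delta/20+1/N\le\beta+0.06\Delta$.

The four kinds of core point have $b$, $y_0+g$, $y_0$ and $y_0-g$ links. Successive values differ by at least $g$, so the corresponding densities differ by at least $g\Delta/N-\epsilon\ge3\epsilon$. Every perturbation of size $\epsilon$ therefore preserves the order
$$\text{hub}>\text{false variables}>\text{terms}>\text{true variables}>\rho_c>\text{background}.$$

**The clusters.** The hub is a root, and every variable point follows it. The nearest higher point of a background point is also the hub, which is at the minimum distance $a$ and has the smallest label. So the background points all join the hub if $a<\delta_c$, and are all outliers otherwise.

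The higher neighbors of a term point are exactly its false variables. An unsatisfied term thus joins the cluster of the hub, and a satisfied term forms a cluster on its own. None of this depends on the perturbation. ∎

## Appendix D: Proof of Claim 13

We place $m$ linear constraints on $m^{1/2+o(1)}$ symbols. We show that detecting a satisfied constraint still costs $\Omega(\sqrt m)$ queries, and then pad the variables as in Ref. [7].

**The constraints.** Let $m$ be large. Choose a prime $q\in[2\log_2m,\,4\log_2m]$ and an even integer $h=\Theta(\sqrt{\log m/\log\log m})$. Then $q^{h-q}\le1/(100m)$. Put
$$\ell=\lceil\sqrt m\rceil,\qquad\nu=\lceil3q\ell(4m)^{2/h}\rceil .$$

The input $x$ has one symbol of $\mathbb F_q$ at each position in $\mathbb F_q\times[\nu]$. Choose maps $T_1,\dots,T_m:\mathbb F_q\to[\nu]$. Let $E_i$ be the subspace of inputs for which $\alpha\mapsto x_{\alpha,T_i(\alpha)}$ is a polynomial of degree less than $h$, and let $V_i=E_i^\perp$.

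Vectors in $V_i$ are supported on the $q$ positions $(\alpha,T_i(\alpha))$. By interpolation, any $h$ of these symbols are unconstrained in $E_i$. So every nonzero $v\in V_i$ has Hamming weight $|v|\ge h+1$.

**Expansion.** We can choose the maps so that, whenever $v_i\in V_i$ and exactly $s\le\ell$ of the $v_i$ are nonzero,
$$\Big|\sum_iv_i\Big|\ge s. \tag{6}$$

To see this, choose the maps uniformly at random. For a fixed set of $1\le s\le\ell$ constraints, reveal their $qs$ positions one at a time. Each repeats an earlier position with conditional probability at most $\ell/\nu$. The probability of at least $hs/2$ repeats is at most
$$\binom{qs}{hs/2}\Big(\frac\ell\nu\Big)^{hs/2}\le\Big(\frac{3q\ell}{\nu}\Big)^{hs/2}\le(4m)^{-s}.$$
Since $\sum_{s\ge1}m^s(4m)^{-s}<1$, some choice of maps gives fewer than $hs/2$ repeats for every such set. Fix this choice.

A position shared by $\mu\ge2$ constraints accounts for $\mu-1\ge\mu/2$ repeats. Hence fewer than $hs$ nonzero entries of the $s$ vectors lie at shared positions. These vectors have at least $(h+1)s$ nonzero entries in total, so at least $s$ entries cannot cancel. This proves Eq. (6).

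**The formula.** Introduce a Boolean variable for each position and each possible symbol, indicating that the position holds that symbol. For each $i$ and each polynomial of degree less than $h$, include the term stating that the positions of $T_i$ carry the values of that polynomial. This gives a monotone DNF with $q^2\nu$ variables and $mq^h$ terms. On the encoding of $x$, the number of satisfied terms is the number of $i$ with $x\in E_i$.

For uniform $x$, each event $x\in E_i$ has probability $q^{h-q}\le1/(100m)$. Equation (6) gives $V_i\cap V_j=\{0\}$ for $i\ne j$, so these events are pairwise independent. Thus no term is satisfied with probability at least $0.99$. Conditioned on $x\in E_i$, exactly one term is satisfied with probability at least $0.99$.

Suppose that an algorithm distinguishes the two cases with $t\ge1$ queries, and let $p(x)$ be the probability that it reports a satisfied term. Then
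$$\mathbb E[p]\le0.35,\qquad\mathbb E[p\mid E_i]\ge0.66\quad\text{for all }i. \tag{7}$$
We show that $t=\Omega(\sqrt m)$. We may assume that $4t\le\ell$.

**The pseudo-expectations.** Let $e_w(x)=\exp(2\pi\mathrm i\,w\cdot x/q)$. Every final amplitude of the algorithm is a polynomial of degree at most $t$ in the Boolean variables [28]. As a function of $x$, it is therefore a combination of the $e_w$ with $|w|\le t$. Both $p$ and $1-p$ are sums of squared moduli of such functions, on all inputs $x$.

For $z\in\{0,1\}^m$, define a linear functional $\widetilde{\mathbb E}_z$ on the span of the $e_w$ with $|w|\le2t$, following Refs. [9–11]. Set $\widetilde{\mathbb E}_z[e_w]=1$ if $w=\sum_iv_i$ for some $v_i\in V_i$, where at most $2t$ of the $v_i$ are nonzero and all of those have $z_i=1$. Otherwise set $\widetilde{\mathbb E}_z[e_w]=0$. In particular, $\widetilde{\mathbb E}_z[1]=1$.

Let $P(z)=\widetilde{\mathbb E}_z[p]$. We check three properties.

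*The degree of $P$ is at most $2t$.* Two representations of the same $w$, each with at most $2t$ nonzero summands, differ in at most $4t\le\ell$ summands. By Eq. (6), they coincide. So $\widetilde{\mathbb E}_z[e_w]$ is either identically zero or a monomial in $z$ of degree at most $2t$.

*The values of $P$ lie in $[0,1]$.* For vectors of weight at most $t$, write $w\equiv w'$ if $\widetilde{\mathbb E}_z[e_{w-w'}]=1$. This relation is reflexive and symmetric.

It is also transitive. If $w\equiv w'\equiv w''$, adding the two representations expresses $w-w''$ with at most $4t$ nonzero summands, all with $z_i=1$. By Eq. (6), their number is in fact at most $|w-w''|\le2t$.

Hence, for any $\phi=\sum_{|w|\le t}c_we_w$,
$$\widetilde{\mathbb E}_z\big[|\phi|^2\big]=\sum_{\text{classes }\mathcal C}\Big|\sum_{w\in\mathcal C}c_w\Big|^2\ge0 .$$
Applying this to the summands of $p$ and of $1-p$ gives $0\le P(z)\le1$.

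*$P$ increases by at least $0.3$ at weight one.* At $z=0$ only $w=0$ contributes, so $P(0)=\mathbb E[p]$. If $z$ has its only $1$ at index $i$, then $\widetilde{\mathbb E}_z[e_w]$ is the indicator of $w\in V_i$. This equals $\mathbb E[e_w\mid E_i]$, so $P(z)=\mathbb E[p\mid E_i]$. Equation (7) gives the increase.

Theorem 5 now yields $t=\Omega(\sqrt m)$.

**Padding.** Replace each Boolean variable by the conjunction of $\ell$ new variables. The result is a monotone DNF with the same number of terms. By Theorems 3 and 4, its promise problem requires $\Omega(\sqrt m\cdot\sqrt\ell)=\Omega(m^{3/4})$ queries.

The formula has $q^2\nu\ell$ variables and $mq^h$ terms. Both numbers are at most $m\exp(\mathcal O(\sqrt{\log m\log\log m}))$. For large $n$, taking $m=\lfloor n/L(n)\rfloor$ proves the claim. For bounded $n$, a formula with a single variable suffices. ∎
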